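# Local Wasserstein Errors Determine the Global Error of Quantile Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile propagation (QP) fits a Gaussian to a Gaussian process posterior by solving one-dimensional Wasserstein problems. We prove that these local problems control the global one. Let the likelihoods be log-concave, with no smoothness assumption, and let the kernel matrix have condition number $\kappa$. We show that: (1) for any Gaussian sites, the global $L^2$ Wasserstein error and the root sum of squares of the local errors agree within a factor $2\kappa$, and the order $\kappa$ is sharp in both directions; (2) univariate sites can attain $4\kappa$ times the error of the best Gaussian; (3) QP has a fixed point, and every fixed point is within a factor polynomial in $\kappa$ of the best Gaussian. No constant depends on the number of observations or on the likelihoods. We also prove a dimension-free bound on the Wasserstein distance from an arbitrary distribution to a well-conditioned log-concave one, in terms of their one-dimensional conditionals. It needs no weak dependence condition.

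## 1 Introduction

**Quantile Propagation.** Expectation propagation (EP) approximates a Gaussian process (GP) posterior by replacing each likelihood with a Gaussian site, chosen by matching moments (Opper and Winther, 2000; Minka, 2001). Zhang et al. (2019) proposed QP, which chooses each site by a projection in the $L^2$ Wasserstein distance $\mathrm W_2$. They showed that the squared distance left by this projection equals $\sigma_{\rm EP}^2-\sigma_{\rm QP}^2$, the difference between the two local variance estimates.

**The Global Objective.** QP is meant to make $\mathrm W_2(p,q)$ small, where $p$ is the joint posterior and $q$ is its approximation. Zhang et al. connect QP to this objective by assuming that the true cavity distributions can be replaced by Gaussian ones. Without that assumption, two questions remain. Do the local distances measure the global distance? Is the output of QP competitive with the best Gaussian?

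**Contributions.** We answer both questions for log-concave likelihoods. The posterior need not be close to Gaussian.

First, in Sec. 4, we prove that the local and global objectives are equivalent up to a factor $2\kappa$. This gives a two-sided error estimate at every iteration of QP or EP.

Second, in Sec. 5, we show that restricting to univariate sites costs at most a factor $4\kappa$.

Third, in Sec. 6, we prove that QP fixed points exist and are globally near-optimal. At every fixed point $q$, the quantities
$$\sum_{i=1}^N\big(\sigma_{{\rm EP},i}^2-\sigma_{{\rm QP},i}^2\big),\qquad \mathrm W_2^2(p,q),\qquad \min_{G\ \text{Gaussian}}\mathrm W_2^2(p,G)$$
agree within factors polynomial in $\kappa$.

Finally, in Sec. 7, we extend the upper bound to non-Gaussian approximations, to smooth log-concave targets without GP structure, and to singular kernel matrices. Examples show that some dependence on the kernel is necessary.

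## 2 Related Work

**Accuracy of EP and QP.** Dehaene and Barthelmé (2015) bound the moment errors of univariate EP for smooth, strongly log-concave sites. Opper et al. (2013) derive perturbative corrections to EP. Huggins et al. (2018) bound Wasserstein errors by a Fisher distance. That bound is one-sided and does not apply to step likelihoods. Wang and Wei (2026) study the $\mathrm W_2$-nearest Gaussian and approximate it numerically. We know of no earlier dimension-free comparison between a QP fixed point and this Gaussian.

**Local-to-global inequalities.** Marton (2004) controls $\mathrm W_2$ through conditional distributions under a Dobrushin-type contraction condition. Ascolani et al. (2024) prove a factorization of relative entropy under log-concavity, without weak dependence. Theorem 4 is a counterpart of their result with $\mathrm W_2$ on both sides. It is informative even when all the relative entropies are infinite.

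**Techniques.** The auxiliary variable in Sec. 4 is the Gaussian decomposition used by Bauerschmidt and Bodineau (2019). Its contraction property parallels that of the proximal sampler (Lee et al., 2021). Lemma 1 combines Talagrand's inequality with the standard bound on relative entropy after Gaussian smoothing (Bobkov et al., 2001). Sec. 5 uses statistical linearization, as in García-Fernández et al. (2018). Sec. 6 uses displacement convexity (McCann, 1997) and a form of the Ball–Barthe determinant inequality (Barthe, 1998). Appx. B uses Föllmer's process (Föllmer, 1985; Lehec, 2013), which Eldan et al. (2020) applied to Wasserstein bounds.

## 3 Prerequisites

### 3.1 Gaussian Process Models

The posterior on $\mathbb R^N$ is
$$p(f)\propto\mathcal N(f\mid0,K)\prod_{i=1}^N\ell_i(f_i).$$
Each $\ell_i:\mathbb R\to[0,\infty)$ is log-concave and positive on some open interval. This covers the probit, logistic, Poisson, Laplace and step likelihoods.

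Until Sec. 7.2, $K$ is invertible with condition number $\kappa$. Rescaling $f$ by a scalar, we assume $I\preceq K\preceq\kappa I$. Put
$$J=K^{-1},\qquad M=I-J,\qquad c_\kappa=\kappa+\sqrt{\kappa^2-\kappa}\le2\kappa .$$
Then $0\preceq M\preceq(1-1/\kappa)I$. We write $|\cdot|$ for the Euclidean norm. All distributions have finite second moments.

### 3.2 Quantile Propagation

A *site Gaussian* $q=\mathcal N(m,\Sigma)$ is obtained by replacing each $\ell_i$ with $t_i(x)=\exp(-\lambda_ix^2/2+\nu_ix)$, where $\lambda_i\ge0$. Thus $\Sigma=(J+D)^{-1}$ and $m=\Sigma\nu$, with $D=\operatorname{diag}(\lambda)$. Its marginals are $q_i=\mathcal N(m_i,\sigma_i^2)$. The cavity and tilted distributions are
$$q^{\setminus i}(x)\propto q_i(x)/t_i(x)\propto e^{-\tau_ix^2/2+h_ix},\qquad \widetilde q_i\propto\ell_i\,q^{\setminus i}.$$
Th cavity variance lies between $1/J_{ii}$ and $K_{ii}$, so $\tau_i=\sigma_i^{-2}-\lambda_i\in[1/\kappa,1]$. From $(J+D)m=\nu$, $J\Sigma=I-D\Sigma$ and $J-J\Sigma J=J\Sigma D$, we get
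$$h_i-\tau_im_i=-(Jm)_i,\qquad (J\Sigma)_{ii}=\tau_i\sigma_i^2,\qquad (J-J\Sigma J)_{ii}=\lambda_i\tau_i\sigma_i^2. \tag{1}$$

We call $q$ a *QP fixed point* if each $q_i$ is the Gaussian nearest to $\widetilde q_i$ in $\mathrm W_2$. The *local error* of $q$ and the *optimal error* are
$$\mathcal L(q)=\Big(\sum_i\mathrm W_2^2(\widetilde q_i,q_i)\Big)^{1/2},\qquad \Omega=\min_G\mathrm W_2(p,G).$$
The minimum is over all Gaussians on $\mathbb R^N$, including degenerate ones.

### 3.3 Wasserstein Distance

Throughout, $\xi$ and $\zeta$ are independent standard Gaussians. The *quantile map* of a law $\pi$ on $\mathbb R$ is $T=F_\pi^{-1}\circ\Phi$, so that $T(\xi)\sim\pi$.

**Proposition 1** (Zhang et al., 2019, Secs. 3.3 and 4.2). *On $\mathbb R$, $\mathrm W_2$ is the $L^2$ distance between quantile maps. The Gaussian nearest to $\pi$ has mean $m=\mathbb ET$ and standard deviation $\sigma=\mathbb E[\xi T]$. Writing $T=m+\sigma\xi+\rho$, the residual $\rho$ is orthogonal to $1$ and $\xi$, and $\mathbb E\rho^2=\operatorname{Var}\pi-\sigma^2$.*

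A density $\pi$ is *$a$-strongly log-concave* if $\pi(x)e^{a|x|^2/2}$ is log-concave.

**Proposition 2** (Otto and Villani, 2000; Caffarelli, 2000). *Such a $\pi$ satisfies $\mathrm W_2^2(\mu,\pi)\le(2/a)\mathrm{KL}(\mu\|\pi)$ for every $\mu$. In one dimension its quantile map satisfies $0<\dot T\le a^{-1/2}$. Hence $\sigma=\mathbb E\dot T\le a^{-1/2}$ and $\operatorname{Var}\pi\le1/a$.*

Finally, put $\mathcal B(\Sigma,\widehat\Sigma)=\mathrm W_2(\mathcal N(0,\Sigma),\mathcal N(0,\widehat\Sigma))$. It is the minimum of $\|A-\widehat A\|_F$ over factorizations $\Sigma=AA^{\rm T}$ and $\widehat\Sigma=\widehat A\widehat A^{\rm T}$. For $\Sigma,\widehat\Sigma\preceq\kappa I$ with vectors of marginal standard deviations $\sigma,\widehat\sigma$, this gives
$$|\sigma-\widehat\sigma|\le\mathcal B,\qquad \|\Sigma-\widehat\Sigma\|_F\le2\sqrt\kappa\,\mathcal B. \tag{2}$$

## 4 From Local to Global Errors

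We introduce an auxiliary observation that makes the coordinates independent under both $p$ and $q$.

### 4.1 An Auxiliary Observation

Given $f\sim\mu$, observe $z=Mf+M^{1/2}\zeta$. The conditional law of $f$ is
$$\mu^z(\mathrm df)\propto\exp(z^{\rm T}f-f^{\rm T}Mf/2)\,\mu(\mathrm df).$$
This holds also for singular $M$. Define
$$\Delta^2(\mu,\pi)=\mathbb E\,\mathrm W_2^2(\mu^z,\pi^z),\qquad\text{with $z$ generated from $f\sim\mu$.}$$

**Lemma 1.** *Let $M\succeq0$ be any matrix. If every $\pi^z$ is $a$-strongly log-concave, then $\Delta(\mu,\pi)\le(1+\sqrt{\|M\|/a})\,\mathrm W_2(\mu,\pi)$.*

*Proof.* Take an optimal coupling $(f,f')$ of $\mu$ and $\pi$, with cost $W^2$. Generate $z$ from $f$, and let $\eta_z$ be the law of $f'$ given $z$. Conditioning the coupling gives $\mathbb E\,\mathrm W_2^2(\mu^z,\eta_z)\le W^2$.

Now compare the laws of $(f',z)$ and $(f',Mf'+M^{1/2}\zeta)$. The chain rule and convexity of relative entropy give
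$$\mathbb E\,\mathrm{KL}(\eta_z\|\pi^z)\le\tfrac12\mathbb E\,(f-f')^{\rm T}M(f-f')\le\tfrac12\|M\|W^2 .$$
Apply Proposition 2 and the triangle inequality. □

For $M=I-J$, the conditional posterior is a product:
$$p^z=\bigotimes_ip_i^{z_i},\qquad p_i^y(x)\propto\ell_i(x)e^{-x^2/2+yx}.$$
Let $Q_i(y,\cdot)$ be the quantile map of $p_i^y$.

**Lemma 2.** *The map $y\mapsto Q_i(y,\xi)$ is nondecreasing and $1$-Lipschitz. For every $\mu$,*
$$\mathrm W_2(\mu,p)\le\kappa\,\Delta(\mu,p)\le c_\kappa\mathrm W_2(\mu,p).$$

*Proof.* The family $p_i^y$ increases with $y$ in the likelihood ratio order. Its translate by $-y$ has density proportional to $\ell_i(x+y)e^{-x^2/2}$. This decreases in that order, because $\ell_i$ is log-concave. So $Q_i$ is nondecreasing in $y$ and $Q_i-y$ is nonincreasing.

Let $P$ be the Markov kernel $f\mapsto z\mapsto(Q_i(z_i,\xi_i))_i$. It preserves $p$. Using the same $\zeta$ and $\xi$ in two copies shows that it contracts $\mathrm W_2$ by the factor $1-1/\kappa$. Also $\mathrm W_2(\mu,\mu P)\le\Delta(\mu,p)$, by coupling conditionally on $z$. Therefore
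$$\mathrm W_2(\mu,p)\le\Delta(\mu,p)+(1-1/\kappa)\mathrm W_2(\mu,p).$$
The other inequality is Lemma 1 with $a=1$. □

### 4.2 Equivalence of the Objectives

**Theorem 1.** *Every site Gaussian $q$ satisfies*
$$c_\kappa^{-1}\mathcal L(q)\le\mathrm W_2(p,q)\le c_\kappa\mathcal L(q).$$

*Proof.* The law $q^z$ is also a product, with factors $q_i^{y}(x)\propto t_i(x)e^{-x^2/2+yx}$ evaluated at $y=z_i$. Hence
$$\Delta^2(q,p)=\sum_ie_i^2,\qquad e_i^2=\mathbb E\,\mathrm W_2^2(q_i^{z_i},p_i^{z_i}).$$
By Eqn. (1), $z_i$ is Gaussian under $q$, with
$$\mathbb Ez_i=(1-\tau_i)m_i+h_i,\qquad \operatorname{Var}z_i=(M\Sigma M+M)_{ii}=(1-\tau_i)^2\sigma_i^2+1-\tau_i. \tag{3}$$

Consider the one-dimensional model with prior $\mathcal N(0,1/\tau_i)$ and likelihood $\ell_i(x)e^{h_ix}$. Its posterior is $\widetilde q_i$, and its prior variance lies in $[1,\kappa]$. Its auxiliary observation is $y=(1-\tau_i)x+\sqrt{1-\tau_i}\,\zeta$.

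Conditioning $q_i$ and $\widetilde q_i$ on $y$ gives $q_i^{y+h_i}$ and $p_i^{y+h_i}$. For $x\sim q_i$, Eqn. (3) shows that $y+h_i$ has the law of $z_i$. Thus $\Delta(q_i,\widetilde q_i)$ in this model is exactly $e_i$.

Lemma 2, applied to both models, gives
$$\mathrm W_2(q_i,\widetilde q_i)\le\kappa e_i\le c_\kappa\mathrm W_2(q_i,\widetilde q_i),\qquad \mathrm W_2(q,p)\le\kappa|e|\le c_\kappa\mathrm W_2(q,p).$$
Square and sum the first chain, then combine it with the second. □

At a QP fixed point, Proposition 1 gives $\mathcal L^2(q)=\sum_i(\operatorname{Var}\widetilde q_i-\sigma_i^2)$. This is the sum of variance differences in Sec. 1.

## 5 Approximate Economic Parameterization

A site Gaussian has $2N$ parameters, whereas a general Gaussian has order $N^2$. We show that the smaller family is competitive.

**Theorem 2.** *Some site Gaussian $q^\circ$ satisfies $\mathrm W_2(p,q^\circ)\le4\kappa\Omega$.*

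*Proof.* Let $G$ attain $\Omega$, and generate $z$ from $G$. The $i$th marginal of $G^z$ has a quantile map that is affine in $(z,\xi)$. By Lemma 1, the squared $L^2$ distances from these maps to $Q_i(z_i,\xi)$ sum to at most $4\Omega^2$. Conditional expectation given $(z_i,\xi)$ keeps the maps affine and does not increase the distances.

It follows that the $L^2$ projection
$$L_i=\alpha_i+\theta_iz_i+s_i\xi$$
of $Q_i$ onto affine functions of $(z_i,\xi)$ has an error $n_i$ with $\sum_in_i^2\le4\Omega^2$.

The derivative in $y$ of the mean of $p_i^y$ is its variance. Gaussian integration by parts therefore gives
$$\theta_i=\mathbb E\operatorname{Var}p_i^{z_i}\in(0,1],\qquad s_i=\mathbb E[\xi Q_i]\ge0.$$
If $z_i$ is constant, we choose this value of $\theta_i$. Since $Q_i-L_i$ is orthogonal to $\xi$,
$$\theta_i-s_i^2=\mathbb E\operatorname{Var}(Q_i-L_i\mid z_i)\in[0,n_i^2].$$
Hence $|\sqrt{\theta_i}-s_i|\le n_i$. The map $A_i=\alpha_i+\theta_iz_i+\sqrt{\theta_i}\,\xi$ thus satisfies $\mathbb E(Q_i-A_i)^2\le2n_i^2$.

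Now $A_i$ is the conditional quantile map of the Gaussian site with $\lambda_i=1/\theta_i-1$ and $\nu_i=\alpha_i/\theta_i$. Let $q^\circ$ have these sites.

Both $Q_i$ and $A_i$ have slopes in $[0,1]$ with respect to $z_i$, so their difference is $1$-Lipschitz in $z_i$. The laws of $z$ under $p$ and under $G$ are within $\Omega$ in $\mathrm W_2$. Therefore $\Delta(p,q^\circ)\le(2\sqrt2+1)\Omega$. Apply Lemma 2 with $q^\circ$ as the posterior. □

## 6 Global Near-Optimality of QP

**Theorem 3.** *QP has a fixed point. There is an absolute constant $C$ such that every QP fixed point $q$ satisfies*
$$\mathrm W_2(p,q)\le C\kappa^C\,\Omega .$$

Existence is proved in Appx. A. For the bound, we compare $q$ with $q^\circ$ using one inequality for the likelihoods and one for the Gaussian part.

In this section, $A\lesssim B$ means $A\le C\kappa^CB$ for some absolute $C$. We write $O_\kappa(B)$ for a term whose absolute value is $\lesssim B$.

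### 6.1 An Inequality for One Likelihood

Put $\chi(x)=x-1-\log x\ge0$. Primes denote a second set of quantities, and dots denote derivatives.

**Lemma 3.** *Let $\ell$ be log-concave and $\tau,\tau'>0$. Let $\pi\propto\ell e^{-\tau x^2/2+hx}$ have nearest Gaussian $\mathcal N(m,\sigma^2)$, at distance $w$. Put $g=h-\tau m$ and $b=\sqrt\tau\,\sigma$. Define primed quantities from $(\tau',h')$ and the same $\ell$. Then*
$$(g-g')(m-m')\ge(b^2-b'^2)\log\frac\sigma{\sigma'}+S-\frac{(\tau-\tau')^2}{4\tau}w'^2,$$
*where $S=(\max(b,b')-b^2)\,\chi(\sigma'/\sigma)\ge0$.*

*Proof.* Let $T,T'$ be the quantile maps, and put $V=-\log\ell$. Among increasing maps, $T$ minimizes
$$\mathbb E\big[V(T)+\tau T^2/2-hT-\log\dot T\big].$$
Indeed, up to a constant this is the relative entropy of the law of $T(\xi)$ with respect to $\pi$. Each term is integrable at $T$ and at $T'$, because log-concave laws have finite entropy and moments.

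Compare $T$ with $(1-\epsilon)T+\epsilon T'$, use convexity of $V$, and let $\epsilon\downarrow0$. Monotone convergence for the logarithmic term gives
$$\mathbb E[\dot T'/\dot T-1]\le\mathbb E[V(T')-V(T)]+\mathbb E[(\tau T-h)(T'-T)].$$
Add the inequality with the roles exchanged, and substitute $T=m+\sigma\xi+\rho$ and its primed version:
$$(g-g')(m-m')\ge(\tau\sigma-\tau'\sigma')(\sigma-\sigma')+\mathbb E[(\tau\rho-\tau'\rho')(\rho-\rho')]+\mathbb E\frac{(\dot T-\dot T')^2}{\dot T\dot T'}. \tag{4}$$

Write $r=\sigma/\sigma'$. The first term on the right equals
$$(b^2-b'^2)\log r-b^2\chi(1/r)-b'^2\chi(r).$$
The second equals
$$\tau\,\mathbb E(\rho-\rho')^2+(\tau-\tau')\,\mathbb E[\rho'(\rho-\rho')]\ge-\frac{(\tau-\tau')^2}{4\tau}w'^2.$$
For the third, Proposition 2 gives $\mathbb E[\dot T\dot T']\le\sigma\sigma'/\max(b,b')$. Since $\mathbb E(\dot T-\dot T')=\sigma-\sigma'$, Cauchy–Schwarz bounds this term below by
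$$\max(b,b')\frac{(\sigma-\sigma')^2}{\sigma\sigma'}=\max(b,b')\big(\chi(r)+\chi(1/r)\big).$$
Substitute into Eqn. (4) and use $b,b'\le1$. □

The proof uses the identity $\sigma=\mathbb E\dot T$, which is specific to the Wasserstein projection. The error term contains $w'$ but not $w$. This lets us treat a fixed point whose local errors are not yet known to be small.

### 6.2 Inequalities for Site Gaussians

**Lemma 4.** *Let $q,\widehat q$ be site Gaussians, and put $\mathcal B=\mathcal B(\Sigma,\widehat\Sigma)$. Then*
$$\sum_i(\tau_i\sigma_i^2-\widehat\tau_i\widehat\sigma_i^2)\log\frac{\sigma_i}{\widehat\sigma_i}\ge\frac2\kappa\mathcal B^2,\qquad |\tau-\widehat\tau|\le8\sqrt\kappa\,\mathcal B .$$

*Proof.* Diagonalize simultaneously, so that $\Sigma=\sum_ka_ka_k^{\rm T}$ and $\widehat\Sigma=\sum_k\beta_ka_ka_k^{\rm T}$ for a basis $(a_k)$. Put $j_k=a_k^{\rm T}Ja_k$. Then
$$1=a_k^{\rm T}\Sigma^{-1}a_k=j_k+\sum_i\lambda_ia_{ki}^2.$$
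Multiply by $\log\beta_k$ and sum over $k$. Jensen's inequality with weights $a_{ki}^2/\sigma_i^2$ gives
$$\sum_k\log\beta_k\le\sum_kj_k\log\beta_k+2\sum_i\lambda_i\sigma_i^2\log(\widehat\sigma_i/\sigma_i).$$
Exchanging $q$ and $\widehat q$ replaces $(\beta_k,j_k)$ with $(1/\beta_k,\beta_kj_k)$. Add the two inequalities and use $\lambda_i\sigma_i^2=1-\tau_i\sigma_i^2$. The sum in the lemma is then at least
$$\frac12\sum_kj_k(\beta_k-1)\log\beta_k\ge\frac2\kappa\sum_k|a_k|^2(\sqrt{\beta_k}-1)^2\ge\frac2\kappa\mathcal B^2 .$$

For the second claim, put $u_i=(J\Sigma)_{ii}$ and $v_i=(J-J\Sigma J)_{ii}$. By Eqn. (1),
$$\tau_i=\frac{u_i+v_i}{1-u_i+\Sigma_{ii}}.$$
The denominator equals $(1+\lambda_i)\sigma_i^2\ge1$. Since $\widehat\tau_i\le1$,
$$|\tau_i-\widehat\tau_i|\le2|u_i-\widehat u_i|+|v_i-\widehat v_i|+|\Sigma_{ii}-\widehat\Sigma_{ii}|.$$
As $\|J\|\le1$, this gives $|\tau-\widehat\tau|\le4\|\Sigma-\widehat\Sigma\|_F$. Now use Eqn. (2). □

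### 6.3 Proof of the Bound in Theorem 3

**(a) The comparison.** Unprimed quantities belong to the fixed point $q$. Take $q^\circ$ from Theorem 2, so that $\mathcal L(q^\circ)\lesssim\Omega$ by Theorem 1.

Let $(\tau_i',h_i')$ be the cavity parameters of $q^\circ$. Let $\mathcal N(m_i',\sigma_i'^2)$ be the Gaussian nearest to its $i$th tilted distribution, at distance $w_i'$. By Proposition 1,
$$|m'-m^\circ|^2+|\sigma'-\sigma^\circ|^2+|w'|^2=\mathcal L^2(q^\circ)\lesssim\Omega^2. \tag{5}$$

Let $\widehat q$ be the centered site Gaussian with $\widehat\lambda_i=\sigma_i'^{-2}-\tau_i'\ge0$. Apply Theorem 1 with $\widehat q$ as the posterior and $\mathcal N(0,\Sigma^\circ)$ as its approximation. The tilted distributions are then $\mathcal N(0,\sigma_i'^2)$, so $\mathcal B(\widehat\Sigma,\Sigma^\circ)\lesssim\Omega$.

Define
$$\mathcal B=\mathcal B(\Sigma,\widehat\Sigma),\qquad \epsilon_i=|\widehat\tau_i-\tau_i'|,\qquad d_i=|\sigma_i-\sigma_i'|+|\tau_i-\tau_i'|+\epsilon_i.$$
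Lemma 4 and Eqs. (2) and (5) give
$$|\epsilon|\lesssim\Omega,\qquad |d|\lesssim\mathcal B+\Omega. \tag{6}$$

**(b) Replacing $\tau'$ with $\widehat\tau$.** Fix $i$ and omit the index. For $x$ between $\tau'$ and $\widehat\tau$, put
$$s(x)=(x+\widehat\lambda)^{-1/2},\qquad \psi(x)=(\tau\sigma^2-xs^2)\log(\sigma/s).$$
Thus $s(\tau')=\sigma'$ and $s(\widehat\tau)=\widehat\sigma$. With $S$ from Lemma 3, we claim that
$$\psi(\tau')+S\ge\psi(\widehat\tau)-O_\kappa(\epsilon d). \tag{7}$$

Since $x\in[1/\kappa,1]$, we have $s^2\le\kappa\sigma'^2$ and $|s-\sigma'|+|\log(s/\sigma')|\lesssim\epsilon$. With $r=\sigma/\sigma'$, it follows that
$$|\dot\psi(x)|=\Big|-\widehat\lambda s^4\log\frac\sigma s+\frac{s^2}2(\tau\sigma^2-xs^2)\Big|\lesssim\sigma'^2|\log r|+d.$$

If $r\ge1/(2\sqrt\kappa)$, then $\sigma'^2|\log r|\lesssim|\sigma-\sigma'|\le d$. Integration gives Eqn. (7).

Otherwise $b^2\le b\le\sigma<\sigma'/(2\sqrt\kappa)\le b'/2$, and $\chi(1/r)\ge(\log r)^2/2$. Hence $S\ge\sigma'(\log r)^2/(4\sqrt\kappa)$. By Young's inequality, the term $O_\kappa(\epsilon\sigma'^2|\log r|)$ is at most $S+O_\kappa(\epsilon^2)$. Eqn. (7) follows again.

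**(c) Summation.** Apply Lemma 3 at each site, with the cavities of $q$ and $q^\circ$. The unprimed nearest Gaussian is $q_i$, because $q$ is a fixed point. Eqs. (5)–(7) and Lemma 4 give
$$(g-g')^{\rm T}(m-m')\ge\frac2\kappa\mathcal B^2-O_\kappa\big(\Omega(\mathcal B+\Omega)\big).$$

By Eqn. (1), $g=-Jm$ and $g_i'=-(Jm^\circ)_i+\tau_i'(m_i^\circ-m_i')$. So $|g'+Jm'|\lesssim\Omega$, and
$$(g-g')^{\rm T}(m-m')\le-\frac1\kappa|m-m'|^2+O_\kappa(\Omega|m-m'|).$$

Together these imply
$$|m-m'|^2+\mathcal B^2\lesssim\Omega\big(|m-m'|+\mathcal B+\Omega\big).$$
Hence $|m-m'|+\mathcal B\lesssim\Omega$. Part (a) then gives $\mathrm W_2(q,q^\circ)\lesssim\Omega$, and Theorem 2 completes the proof. □

## 7 Extensions and Examples

### 7.1 Non-Gaussian Approximations

For an arbitrary distribution $\mu$, define the conditional error
$$\mathcal R^2(\mu,p)=\sum_i\mathbb E_{f\sim\mu}\mathrm W_2^2\big(\mu(\cdot\mid f_{\setminus i}),\,p(\cdot\mid f_{\setminus i})\big).$$

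**Theorem 4.** *The following hold for every $\mu$.*

*(a) For the GP posterior of Sec. 3.1, $\mathrm W_2(\mu,p)\le c_\kappa\mathcal R(\mu,p)$.*

*(b) If $p\propto e^{-U}$ with $U\in C^2$ and $0\prec\alpha I\preceq\nabla^2U\preceq\beta I$, then $\mathrm W_2(\mu,p)\le6(\beta/\alpha)\mathcal R(\mu,p)$.*

*Proof of (a).* For a product measure $\pi$, sequential coupling and then convexity of $\mathrm W_2^2$ give
$$\mathrm W_2^2(\mu,\pi)\le\sum_i\mathbb E\,\mathrm W_2^2(\mu(\cdot\mid f_{<i}),\pi_i)\le\mathcal R^2(\mu,\pi).$$
Hence $\Delta^2(\mu,p)\le\mathbb E\,\mathcal R^2(\mu^z,p^z)$.

Fix $i$ and $f_{\setminus i}$, and put $h=\sum_{j\ne i}M_{ij}f_j$. Then $p(\cdot\mid f_{\setminus i})$ is the posterior for the prior $\mathcal N(0,1/J_{ii})$ and likelihood $\ell_ie^{hx}$. We use this version for all $f_{\setminus i}$.

Conditioning further on $z$ amounts to observing $z_i-h$. Given $f$, this variable has law $\mathcal N(M_{ii}f_i,M_{ii})$. Lemma 1 in one dimension therefore yields
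$$\mathbb E\,\mathcal R^2(\mu^z,p^z)\le(c_\kappa/\kappa)^2\mathcal R^2(\mu,p).$$
Apply Lemma 2. □

For (b), the auxiliary observation no longer produces a product measure, so we use a different discrepancy. Let $p\propto\exp(-|x|^2/2-\phi(x))$ on $\mathbb R^n$. Take $X\sim\mu$, and put $X_t=tX+\mathsf b_t$, where $\mathsf b$ is an independent standard Brownian bridge. Define
$$r_t=\mathbb E\Big[\frac{X-X_t}{1-t}+\nabla\phi(X)\Bigm|X_t\Big],\qquad \mathcal S^2(\mu,p)=2\int_0^1(1-t)\,\mathbb E|r_t|^2\,\mathrm dt .$$

**Lemma 5** (proved in Appx. B). *Suppose that $\phi\in C^2$, $\|\nabla^2\phi\|\le L$ and $I+\nabla^2\phi\succeq\alpha I$, with $0<\alpha\le1$. Then $\mathrm W_2(\mu,p)\le(1+L/\alpha)\mathcal S(\mu,p)$. If $n=1$, then also $\mathcal S(\mu,p)\le3(1+L)\mathrm W_2(\mu,p)$.*

*Proof of Theorem 4(b).* Rescale so that $\beta=1$, and take $\phi=U-|x|^2/2$. Then $L=1-\alpha$, so $\mathrm W_2\le\mathcal S/\alpha$.

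In the $i$th coordinate of $r_t$, condition additionally on $X_{\setminus i}$. This can only increase its $L^2$ norm. The result is the one-dimensional $r_t$ for the pair $\mu(\cdot\mid X_{\setminus i})$ and $p(\cdot\mid X_{\setminus i})$. Thus
$$\mathcal S^2(\mu,p)\le\sum_i\mathbb E\,\mathcal S^2\big(\mu(\cdot\mid X_{\setminus i}),p(\cdot\mid X_{\setminus i})\big)\le36\,\mathcal R^2(\mu,p).\qquad\square$$

### 7.2 Singular Kernel Matrices

For smooth likelihoods, such as the probit and logistic, an upper bound holds without any assumption on the smallest eigenvalue of $K$.

**Theorem 5.** *Let $0\preceq K\preceq\Lambda I$ with all $K_{ii}>0$. Let each $-\log\ell_i$ be $C^2$ with second derivative in $[0,\beta]$. Every site Gaussian with $0\le\lambda_i\le\beta$ satisfies*
$$\mathrm W_2(p,q)\le3\Lambda(1+\beta\Lambda)^3\Big(\sum_i\sigma_i^{-4}\,\mathrm W_2^2(\widetilde q_i,q_i)\Big)^{1/2}.$$

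Here $\sigma_i^2\ge K_{ii}/(1+\beta\Lambda)$. QP updates satisfy the condition on $\lambda_i$, because Caffarelli's theorem applied in both directions gives $(\tau_i+\beta)^{-1/2}\le\dot T\le\tau_i^{-1/2}$.

*Proof.* Write $\Sigma=AA^{\rm T}$, where $A$ has full column rank and rows $a_i$. In the coordinates $f=m+Ax$, the law $q$ is standard Gaussian. The posterior has $\phi(x)=\sum_i\phi_i(f_i)$, where $\phi_i=\log(t_i/\ell_i)$ and $|\ddot\phi_i|\le\beta$.

Since $\|A\|^2\le\Lambda$, we may take $L=\beta\Lambda$. The prior precision in these coordinates is $P_0=A^{\rm T}K^+A$, where $K^+$ is the pseudoinverse. It satisfies
$$I=P_0+A^{\rm T}DA\preceq(1+L)P_0.$$
Since $I+\nabla^2\phi\succeq P_0$, we may take $\alpha=1/(1+L)$. Lemma 5 gives $\mathrm W_2(p,q)\le\sqrt\Lambda(1+L)^2\mathcal S$.

For standard Gaussian $X$, the process $X_t$ is a Brownian motion. Hence
$$r_t=\sum_ia_i\,\mathbb E[\dot\phi_i(f_i)\mid a_i^{\rm T}X_t].$$
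This gives $\mathcal S^2\le\Lambda\sum_i\mathcal S_i^2/\sigma_i^2$, where $\mathcal S_i$ is the discrepancy of $q_i$ from $\widetilde q_i$ in the coordinate $(f_i-m_i)/\sigma_i$. Finally, Lemma 5 gives $\mathcal S_i\le3(1+L)\mathrm W_2(\widetilde q_i,q_i)/\sigma_i$. □

### 7.3 Necessity of the Dependence on the Kernel

**Theorem 1 is sharp up to a factor of two.** Take $\ell_i=1$, $\lambda_i=0$ and $\nu=\mathbf 1$. Then $\mathrm W_2(p,q)=|K\mathbf 1|$, and the $i$th local error is $K_{ii}$. Let $N\to\infty$.

- For $K=I+(\kappa-1)\mathbf 1\mathbf 1^{\rm T}/N$, the ratio $\mathrm W_2/\mathcal L$ tends to $\kappa$.
- For $K=\kappa I-(\kappa-1)\mathbf 1\mathbf 1^{\rm T}/N$, it tends to $1/\kappa$.

**No constant in Theorem 3 covers all positive semidefinite kernels.** We use repeated constraints, whose effect on EP was studied by Cunningham et al. (2011). Take $K=\mathbf 1\mathbf 1^{\rm T}$ and $\ell_i=\mathbb 1_{[-a,a]}$, with $a\ge1$. All coordinates then equal one scalar.

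Let $\delta_a$ be the distance between $\mathcal N(0,1)$ and its truncation to $[-a,a]$. Then $\Omega\le\sqrt N\delta_a$, and $\delta_a\to0$ as $a\to\infty$. A symmetric QP fixed point exists by the intermediate value theorem, because the updated site precision is positive and tends to zero as a centered cavity concentrates.

Suppose that a fixed point gives the scalar a law $\mathcal N(m,\sigma^2)$ within $1/4$ of $\mathcal N(0,1)$. Its cavities have precision in $[1,16/9]$ and tilted mean in $[-1/4,1/4]$. They therefore lie in a compact set depending only on $a$.

On this set, the updated precision is continuous. It is also positive by Propositions 1 and 2, since the tilted law is not Gaussian. Hence $\lambda_i\ge c(a)>0$ and $\sigma^{-2}\ge1+Nc(a)$, which is impossible for large $N$.

For large $N$, every fixed point thus has $\mathrm W_2(p,q)/\Omega\ge(1/4-\delta_a)/\delta_a$. This is unbounded in $a$.

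## 8 Conclusions

For log-concave likelihoods and kernels of bounded condition number, QP fixed points solve the global Wasserstein approximation problem up to a dimension-free constant. The local variance differences between EP and QP determine both the achieved error and the optimal error up to such a constant.

We have not proved that the QP iteration converges or that its fixed point is unique. Theorem 1 requires neither. The best exponent of $\kappa$ in Theorem 3 remains open.

## A Existence of a Fixed Point

Fix $\tau\in[1/\kappa,1]^N$. Let $m_i$ be the mean of the law proportional to $\ell_ie^{-\tau_ix^2/2+h_ix}$. Its derivative in $h_i$ is the variance, which lies in $(0,1/\tau_i]$.

Hence $h_i\mapsto z_i=h_i+(1-\tau_i)m_i$ is an increasing bijection of $\mathbb R$, and $m_i$ is a $1$-Lipschitz function of $z_i$. The equations $h_i-\tau_im_i=-(Jm)_i$ become $z=Mm(z)$. Since $\|M\|<1$, they have a unique solution, which is continuous in $\tau$.

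At this solution, let $\sigma_i$ be the standard deviation of the nearest Gaussian. Put $\lambda_i=\sigma_i^{-2}-\tau_i\ge0$. The cavity precisions determined by $\lambda$ define a continuous map from $[1/\kappa,1]^N$ to itself. By Brouwer's theorem it has a fixed point.

There, take $\nu=(J+D)m$. The resulting site Gaussian has marginals $\mathcal N(m_i,\sigma_i^2)$. By Eqn. (1), its cavity parameters are $(\tau_i,h_i)$. It is therefore a QP fixed point. □

## B Proof of Lemma 5

### B.1 The Upper Bound on the Wasserstein Distance

Let $(\mathcal F_t)$ be the filtration of $X_t$. The law of $X$ given $\mathcal F_t$ depends only on $X_t$. Put
$$v_t=\frac{\mathbb E[X\mid\mathcal F_t]-X_t}{1-t}.$$
This is a martingale on $[0,1)$, being the projection of the martingale $X-\mathsf b_t/(1-t)$. By the innovations theorem, $B_t=X_t-\int_0^tv_s\,\mathrm ds$ is an $\mathcal F_t$-Brownian motion.

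The process $r_t=v_t+\mathbb E[\nabla\phi(X)\mid\mathcal F_t]$ is also a martingale. Hence $R=\int_0^1r_t\,\mathrm dt$ has $\|R\|_{L^2}=\mathcal S$.

When $X\sim p$, its density given $X_t=x$ is proportional to $\exp(-\phi(y)-|y-x|^2/(2(1-t)))$. Integration by parts shows that the drift is then
$$u(t,x)=-\mathbb E_p[\nabla\phi(X)\mid X_t=x].$$
This drift is Lipschitz in $x$, locally uniformly in $t<1$, because the conditional covariance is bounded.

Solve $\mathrm dY_t=u(t,Y_t)\,\mathrm dt+\mathrm dB_t$ with $Y_0=0$. Then $Y_1\sim p$, and the Markov property gives $u(t,Y_t)=-\mathbb E[\nabla\phi(Y_1)\mid\mathcal F_t]$.

The operator $\mathcal K=\int_0^1\mathbb E[\,\cdot\mid\mathcal F_t]\,\mathrm dt$ on $L^2$ satisfies $0\preceq\mathcal K\preceq I$. Put $e=X-Y_1$, and let $H$ be the average of $\nabla^2\phi$ over the segment from $Y_1$ to $X$. Subtracting the two equations gives
$$e=R-\mathcal KHe.$$
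Thus $y=\mathcal K^{1/2}He$ solves $(I+\mathcal K^{1/2}H\mathcal K^{1/2})y=\mathcal K^{1/2}HR$. The operator on the left is at least $\alpha I$. Therefore $\|y\|_{L^2}\le L\mathcal S/\alpha$ and $\|e\|_{L^2}\le(1+L/\alpha)\mathcal S$.

### B.2 The Converse in One Dimension

Write $W=\mathrm W_2(\mu,p)$, and decompose
$$r_t=\big(v_t-u(t,X_t)\big)+\big(\mathbb E_\mu-\mathbb E_p\big)[\dot\phi(X)\mid X_t]. \tag{8}$$
Observing $X_t/(1-t)$ is the setting of Lemma 1 with $M=t/(1-t)$, and we may take $a=M$. The second term in Eqn. (8) therefore has $L^2$ norm at most $2LW$.

For the first term, let $\mu_s$ and $p_s$ be the convolutions with $\mathcal N(0,s)$. Put $k(s)=\mathrm{KL}(\mu_s\|p_s)$ and $\omega(s)=\mathrm W_2^2(\mu_s,p_s)\le W^2$. The mismatched estimation identity (Verdú, 2010) reads
$$k\Big(\frac{1-t}t\Big)=\frac12\int_0^t\mathbb E\big(v_s-u(s,X_s)\big)^2\,\mathrm ds.$$
Consequently,
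$$2\int_0^1(1-t)\,\mathbb E\big(v_t-u(t,X_t)\big)^2\,\mathrm dt=4\int_0^\infty\frac{k(s)}{(1+s)^2}\,\mathrm ds. \tag{9}$$

Let $T_s$ be the increasing map from $\mu_s$ to $p_s$. The potential $U_s=-\log p_s$ satisfies $0\le\ddot U_s\le1+L$. Differentiating $\mathrm W_2^2$ along the two heat flows (Villani, 2009, Theorem 23.9) gives, for almost every $s$,
$$\dot\omega=-\int(x-T_s)\,\partial_x\log\frac{\mu_s}{p_s}\,\mathrm d\mu_s+\int(x-T_s)\big(\dot U_s(x)-\dot U_s(T_s)\big)\,\mathrm d\mu_s.$$
The first integral is at least $k(s)$, by displacement convexity of $\mathrm{KL}(\cdot\|p_s)$ (Ambrosio et al., 2008, Sec. 10.4). The second is at most $(1+L)\omega$.

Hence $k\le-\dot\omega+(1+L)W^2$, and the quantity in Eqn. (9) is at most $4(2+L)W^2$. The triangle inequality in Eqn. (8) now gives
$$\mathcal S\le\big(2\sqrt{2+L}+2L\big)W\le3(1+L)W.\qquad\square$$
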